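# Sums of two squares and the cost of stabilizer testing and sampling in odd-prime dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted measurements used in agnostic stabilizer learning act on two copies at a time when $p\equiv1\pmod 4$ and on three when $p\equiv3\pmod 4$. We show that no choice of measurement removes this distinction. With adaptive two-copy measurements, testing an $n$-qudit stabilizer state at infidelity $\varepsilon$ takes $\Theta(1/\varepsilon)$ copies in the first case and $\Theta(n+1/\varepsilon)$ in the second, uniformly in $p$. At fixed $p\equiv3\pmod4$ and fixed $\varepsilon$, the cost is $n+O(1)$, and single-copy measurements attain it. The single-copy cost is $n+O(1)$ for every prime, which sharpens the known $\Theta(n)$ bound for qubits. We also determine the optimal copy count and overlap exponent of mixed-state escape sampling, for every odd prime and every limit on joint measurements. The answer depends on $p$ modulo $12$. Both lower bounds rest on a moment inequality for operators that factor across small blocks of copies.

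**Keywords.** Stabilizer testing; multi-copy measurements; escape sampling; quadratic forms over finite fields.

**Mathematics Subject Classification (2020).** 81P45, 68Q12, 68Q17.

## 1 Introduction and results

Our main conclusion is that the cost of recognizing a stabilizer state with two-copy measurements depends on whether the local prime is a sum of two squares. The question comes from Schubr's agnostic learner [1]. Its sampler measures two blocks of two copies when $p\equiv1\pmod4$, and two blocks of three otherwise. Those counts are claimed only to suffice. We ask whether the residue class is a feature of that construction or of the states themselves.

Let $\mathcal S_{p,n}$ be the set of pure stabilizer states on $(\mathbb C^p)^{\otimes n}$, and write

$$F=F_{\rm stab}(\rho)=\max_{s\in\mathcal S_{p,n}}\langle s|\rho|s\rangle .$$

A protocol has *width* $w$ if it measures at most $w$ copies at a time. Let $N_w=N_w(p,n,\varepsilon)$ be the least number of copies with which such a protocol distinguishes $F=1$ from $F\le1-\varepsilon$, with error at most $1/3$.

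**Theorem 1.1 (Two-square dichotomy).** *Let $p$ be an odd prime, $n\ge1$ and $0<\varepsilon\le1/10$. All implied constants are absolute.*

*(a) We have $N_3=\Theta(1/\varepsilon)$. If $p\equiv1\pmod4$, then also $N_2=\Theta(1/\varepsilon)$.*

*(b) If $p\equiv3\pmod4$, then $N_2=\Theta(n+1/\varepsilon)$.*

*(c) If $p\equiv3\pmod4$ and $n\ge n_0(p,\varepsilon)$, then*

$$n-14\le N_2\le N_1\le n+O(p/\varepsilon^2). \tag{1}$$

*For $N_1$, the outer bounds in (1) hold for every prime, including $p=2$. The upper bounds allow mixed inputs, and the lower bounds hold for pure inputs.*

For qutrits, therefore, arbitrary measurements on pairs save only a bounded number of copies. Measurements on triples remove the dependence on $n$.

The second result settles the sampling problem itself. Fix $p$ and $w$. An *escape sampler* of cost $t$ and exponent $r$ is a family of width-$w$ protocols, one for each $n$, each using at most $t$ copies. Its output law $B_\rho$ on $\mathbb F_p^{2n}$ must satisfy

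$$B_\rho(S\setminus T)\ge cF^r \tag{2}$$

whenever $S$ is the Lagrangian of an optimal stabilizer for $\rho$ and $T$ is a proper subspace of $S$. Here $c>0$ is independent of $n$ and $\rho$.

**Theorem 1.2 (Optimal escape sampling).** *For odd $p$, the least cost and the least exponent of a width-$w$ escape sampler both equal the entry $r(p,w)$ of Table 1. An infinite entry means that no sampler exists. Each finite entry is attained, as cost and exponent simultaneously, by a stabilizer measurement with $c=(p-1)/(4p)$.*

Table 1: The optimal value $r(p,w)$.

| Local prime | $w=1$ | $w=2$ | $w=3$ | $w\ge4$ | Achieved in [1] |
|---|---|---|---|---|---|
| $p\equiv1\pmod{12}$ | $\infty$ | 4 | 3 | 3 | 4 |
| $p\equiv5\pmod{12}$ | $\infty$ | 4 | 4 | 4 | 4 |
| $p=3$ or $p\equiv7\pmod{12}$ | $\infty$ | $\infty$ | 3 | 3 | 6 |
| $p\equiv11\pmod{12}$ | $\infty$ | $\infty$ | 6 | 4 | 6 |

The lower bound in (1) comes from the following estimate, which also permits quantum memory.

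**Theorem 1.3 (Indistinguishability below $n$ copies).** *Let $w=1$ with $p$ any prime, or $w=2$ with $p\equiv3\pmod4$. Consider a protocol of width $w$ that uses at most $t$ copies and a quantum memory of dimension $K$. Its output laws on a uniformly random stabilizer state and on a Haar-random state have total variation distance at most*

$$14\sqrt{Kp^{\,t+3-n}}. \tag{3}$$

We prove Theorem 1.2 first, since its moment inequality is also needed for Theorem 1.3. The testers follow.

**Prior work and quantitative increment.** Gross, Nezami and Walter [2] test qubit stabilizer states at constant cost with width two. For odd $p$ they use width four, or width three when $p\ge5$. Allcock, Doriguello, Ivanyos and Santha showed that ordinary Bell difference sampling can be uninformative on qudits [3]. They later introduced skewed measurements, which need fewer copies when $-1$ is a square [4]. These results do not rule out other two-copy measurements.

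For single-copy testing of qubits, Hinsche and Helsen [5] proved bounds $\Omega(\sqrt n)$ and $O(n)$. Arunachalam and Schatzki [6] obtained $\Theta(n-k)$ with $k$ qubits of memory. Their main estimate, of order $2^{(3t+k-n)/2}$, is effective up to about $(n-k)/3$ copies. Bittel et al. [7] found the optimal dependence on $\varepsilon$, and their exact learner uses $4n+o(n)$ copies. Bound (3) is effective up to $n-k-O(1)$ copies, and (1) fixes the memoryless cost to within an additive constant. A memory bound alone cannot treat pairs, because measuring a pair already requires storing a whole copy.

Nöller et al. [8] separate widths for a different task, Weyl amplitude estimation, where the transition is at width $p$ in every residue class. Fan and Luan [9] give lower bounds for three-copy qutrit tests with Clifford-invariant effects. Escape estimates appear in [10, 11] for qubits, in [12] for pure qudit inputs and in [1] for mixed ones. We know of no earlier lower bound on their exponent in odd dimension, and none growing with $n$ for unrestricted two-copy stabilizer testers.

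**Operation model and parameters.** A protocol repeatedly requests a block of at most $w$ fresh copies and applies any measurement with finitely many outcomes. The block size and the measurement may depend on all earlier outcomes. Cost is the largest number of copies used on any branch, and computation is free.

Unless memory is mentioned, only classical data pass between blocks. With memory $K$, each step is an instrument on the block and a register of dimension at most $K$. Only that register and the outcome are kept.

## 2 Weyl conventions and two arithmetic thresholds

We use the notation of [1]. Put $D=p^n$, $V=\mathbb F_p^{2n}$ and $\omega=e^{2\pi i/p}$. For $u=(a,b)$ and $u'=(a',b')$,

$$W_u=\omega^{-a\cdot b/2}Z^aX^b,\qquad [u,u']=a\cdot b'-b\cdot a',\qquad W_uW_{u'}=\omega^{[u,u']/2}W_{u+u'}.$$

The function $\chi(u)=\mathrm{Tr}(\rho W_u)$ satisfies $\sum_u|\chi(u)|^2\le D$. We use standard stabilizer facts from [2, 13]. In particular, $|\mathcal S_{p,n}|=D\prod_{i=1}^n(p^i+1)$, and a uniformly random Lagrangian contains a given nonzero label with probability $1/(D+1)$. A pure state and its projector share one symbol.

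To *measure* an isotropic subspace $U$ is to measure its Weyl operators jointly. Two independent outcomes agree with probability

$$\kappa(U)=|U|^{-1}\sum_{u\in U}|\chi(u)|^2. \tag{4}$$

This is at most the largest outcome probability, so $\kappa(L)\le F$ for every Lagrangian $L$.

Let $z_j(x)$ be the outcome probabilities of $W_x$, and let $M(x)=\max_jz_j(x)$. Labels with $M(x)>9/10$ commute pairwise. Indeed, two spectral projectors of noncommuting Weyl operators have a sum of norm at most $1+p^{-1/2}<9/5$; compare [1, Lemma 5.2].

With Hermitian Paulis in place of $W_u$, the facts in the last three paragraphs also hold for $p=2$. Otherwise $p$ is odd unless stated.

Call $v\in\mathbb F_p^k$ *isotropic* if $\sum_iv_i^2=0$. Call it *balanced* if it is isotropic and $\sum_iv_i=0$. Let $\alpha_p$ and $\beta_p$ be the least lengths of a nonzero isotropic vector and of a nonzero balanced vector.

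**Lemma 2.1 (Arithmetic thresholds).** *We have*

$$\alpha_p=\begin{cases}2,&p\equiv1\pmod4,\\3,&p\equiv3\pmod4,\end{cases}\qquad \beta_p=\begin{cases}3,&p\not\equiv2\pmod3,\\4,&p\equiv2\pmod3.\end{cases}$$

*Vectors attaining these lengths have no zero entry.*

*Proof.* The Chevalley–Warning theorem gives $\alpha_p\le3$ and $\beta_p\le4$. A nonzero isotropic pair exists exactly when $-1$ is a square. A balanced pair $(a,-a)$ has $2a^2=0$, so it vanishes. A balanced triple corresponds to a solution of $a^2+ab+b^2=0$. A nonzero solution exists exactly when $p=3$ or $\mathbb F_p$ contains a primitive cube root of unity. Finally, a zero entry could be deleted, contradicting minimality. □

Thus $\alpha_p\le\beta_p\le2\alpha_p$, and Table 1 states that

$$r(p,w)=\begin{cases}\infty,&w<\alpha_p,\\2\alpha_p,&\alpha_p\le w<\beta_p,\\\beta_p,&w\ge\beta_p.\end{cases} \tag{5}$$

## 3 Balanced weights and a direct escape estimate

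For isotropic $v\in\mathbb F_p^k$, consider the weighted measurement of [1, Section 4]:

$$R_u=\bigotimes_{i=1}^kW_{v_iu},\qquad P_y=D^{-2}\sum_{u\in V}\omega^{[y,u]}R_u,\qquad B^v_\rho(y)=\mathrm{Tr}(P_y\rho^{\otimes k}).$$

The map $u\mapsto R_u$ is a representation of $V$ with spectral projectors $P_y$. For a subspace $U$, character orthogonality gives

$$\Pi_U:=\sum_{y\in U}P_y=|U^\perp|^{-1}\sum_{u\in U^\perp}R_u. \tag{6}$$

If $v=(v',-v')$ with $v'$ isotropic, then $B^v_\rho$ is the law of the difference of two independent draws from $B^{v'}_\rho$. This is the case treated in [1], through a convolution of positive laws. The next argument needs no such factorization.

**Lemma 3.1 (Escape for all balanced weights).** *Let $v\in\mathbb F_p^k$ be balanced, with no zero entry. For every optimal Lagrangian $S$ and every proper subspace $T<S$,*

$$B^v_\rho(S\setminus T)\ge\frac{p-1}{4p}F^k.$$

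*Proof.* Enlarge $T$ to a hyperplane $H$ of $S$. Conjugation by a Clifford unitary sends $W_u$ to $\omega^{\ell(u)}W_{gu}$, with $\ell$ linear and $g$ symplectic. Since $\sum_iv_i=0$, its $k$-fold tensor power sends $R_u$ to $R_{gu}$. We may therefore assume that the optimizer is $|0^n\rangle$, that $S=\mathrm{span}(Z_1,\dots,Z_n)$ and that $H=\mathrm{span}(Z_2,\dots,Z_n)$.

Define a positive $p\times p$ matrix by $\sigma_{jl}=\langle j,0^{n-1}|\rho|l,0^{n-1}\rangle$. Its expectation $z_s$ in any single-qudit stabilizer state $s$ is at most $F$. In particular, $|\sigma_{jl}|\le F$. The $p+1$ stabilizer bases are mutually unbiased, so

$$\mathrm{Tr}\,\sigma^2+(\mathrm{Tr}\,\sigma)^2=\sum_sz_s^2\le F(p+1)\mathrm{Tr}\,\sigma .$$

Maximizing over $\mathrm{Tr}\,\sigma$ gives $\mathrm{Tr}\,\sigma^2\le(p+1)^2F^2/4$.

Consider the orthonormal vectors $e_j=\bigotimes_i|v_ij,0^{n-1}\rangle$, for $j\in\mathbb F_p$. They are fixed by $\Pi_S$ because $\sum_iv_i^2=0$. Define unit vectors $e_+$ and $e_\perp$ by

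$$e_+=p^{-1/2}\sum_je_j,\qquad e_0=p^{-1/2}e_++(1-1/p)^{1/2}e_\perp .$$

The space $H^\perp$ is spanned by $S$ and the label $X_1$, and $R_{X_1}e_j=e_{j+1}$. By (6), $\Pi_He_j=p^{-1/2}e_+$ for all $j$, so $\Pi_He_\perp=0$. Hence $B^v_\rho(S\setminus H)\ge\|e_\perp\|_\rho^2$, where $\|e\|_\rho^2=\langle e|\rho^{\otimes k}|e\rangle$.

We have $\|e_0\|_\rho^2=F^k$. Bounding $k-2$ factors by $F$ and applying Cauchy–Schwarz to the other two gives

$$\|e_+\|_\rho^2=\frac1p\sum_{j,l}\prod_i\sigma_{v_ij,v_il}\le\frac{F^{k-2}}p\mathrm{Tr}\,\sigma^2\le\frac{(p+1)^2}{4p}F^k .$$

The triangle inequality for this seminorm now yields

$$(1-1/p)^{1/2}\|e_\perp\|_\rho\ge\Big(1-\frac{p+1}{2p}\Big)F^{k/2}.$$

Squaring proves the lemma. □

## 4 A product-moment inequality and optimal exponents

Call a partition of the copies *deficient* if every block has size less than $\beta_p$ and at most one block has size at least $\alpha_p$. Put $\Gamma_t=\prod_{i=0}^{t-2}(p^i+1)$, with $\Gamma_0=\Gamma_1=1$.

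**Lemma 4.1 (Product moments).** *Let $A$ be a tensor product of positive operators over a deficient partition of $t$ copies. For uniformly random $\psi\in\mathcal S_{p,n}$,*

$$\mathbb E\,\mathrm{Tr}(A\psi^{\otimes t})\le\Gamma_tD^{-t}\,\mathrm{Tr}A. \tag{7}$$

*Proof.* Normalize each factor of $A$ to have trace one. Let $C\subset\mathbb F_p^t$ be a subspace consisting of balanced vectors. The labels on $t$ copies form the space $\mathbb F_p^t\otimes V$, with symplectic form

$$[x\otimes u,\,y\otimes u']=(x\cdot y)[u,u'].$$

Thus $C\otimes V$ is isotropic, and $P_C=D^{-2\dim C}\sum_{x\in C\otimes V}W_x$ is a projector. We first prove, by induction on $\dim C$, that

$$\mathrm{Tr}(AP_C)\le D^{-\dim C}. \tag{8}$$

The case $C=0$ is immediate. A nonzero $C$ cannot be supported in a single block, since all blocks have size less than $\beta_p$. It therefore has a nonzero coordinate projection $E$ on some block of size less than $\alpha_p$. Let $e=\dim E$, and let $C_0\subset C$ be the kernel of the projection.

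The space $E$ has no nonzero isotropic vector, so the dot product on it is nondegenerate. Hence $E\otimes V$ is symplectic. After a Clifford change of basis within the block, its Weyl operators are those of one tensor factor of dimension $D^e$. The projector $P_C$ acts trivially on the rest of the block.

The marginal of $A$ on this factor is at most the identity. Replacing it by the identity can only increase $\mathrm{Tr}(AP_C)$. The trace over the factor then removes every label outside $C_0\otimes V$, and

$$\mathrm{Tr}(AP_C)\le D^eD^{-2e}\,\mathrm{Tr}(AP_{C_0})\le D^{-e-\dim C_0}.$$

This proves (8).

We now use the moment formula of [2, Section 4 and Theorem 5.3]. Let $\Sigma_t$ consist of the $t$-dimensional subspaces $\Lambda\subset\mathbb F_p^t\oplus\mathbb F_p^t$ that contain the all-ones vector and satisfy $x\cdot x=y\cdot y$ for all $(x,y)\in\Lambda$. Then $|\Sigma_t|=\Gamma_t$, and for all $n,t\ge1$,

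$$\mathbb E\,\psi^{\otimes t}=\frac{\sum_{\Lambda\in\Sigma_t}R(\Lambda)}{D\prod_{i=0}^{t-2}(D+p^i)},\qquad R(\Lambda)=\Big(\sum_{(x,y)\in\Lambda}|x\rangle\langle y|\Big)^{\otimes n}. \tag{9}$$

Fix $\Lambda$, and put $C=\{y:(0,y)\in\Lambda\}$ and $C'=\{x:(x,0)\in\Lambda\}$. The space $\Lambda$ is its own orthogonal complement for the form $x\cdot x'-y\cdot y'$. Its two coordinate projections are therefore $C'^\perp$ and $C^\perp$. It follows that $C$ and $C'$ have a common dimension $d$ and consist of balanced vectors. Moreover, $\Lambda$ matches the cosets in $C^\perp/C$ bijectively with those in $C'^\perp/C'$.

At each site, the uniform superpositions over these cosets form bases for the ranges of $P_C$ and $P_{C'}$. Consequently $R(\Lambda)=D^dP_{C'}JP_C$ for a partial isometry $J$. Cauchy–Schwarz and (8) give

$$|\mathrm{Tr}(AR(\Lambda))|\le D^d\sqrt{\mathrm{Tr}(AP_{C'})\,\mathrm{Tr}(AP_C)}\le1 .$$

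The denominator in (9) is at least $D^t$, so (7) follows. □

Call a POVM *$w$-separable* if each effect is a sum of positive product operators over partitions with blocks of size at most $w$. The partition may vary between summands. Every width-$w$ protocol defines such a POVM, with identities on unused copies.

**Lemma 4.2 (Guessing a label).** *Let $n\ge2$ and $0\le j<r(p,w)$. On $j$ copies of a uniformly random stabilizer state with Lagrangian $S$, a $w$-separable POVM returns an element of $S\setminus\{0\}$ with probability at most $\Gamma_jp^{j-n}$.*

*Proof.* For $j=0$ the probability is at most $1/(D+1)$. For $j\ge1$, every partition that occurs is deficient by (5). Let $A_u$ be the effect of the output $u\ne0$.

Condition on $u\in S$ and on the eigenvalue of $W_u$. A Clifford change of basis makes the input $|0\rangle\otimes\psi'$, with $\psi'$ uniform on $\mathcal S_{p,n-1}$. Compressing the first qudit of each copy to $|0\rangle$ preserves product structure and does not increase trace. By Lemma 4.1, the conditional probability of the output $u$ is at most $\Gamma_j(D/p)^{-j}\mathrm{Tr}A_u$. Multiply by $1/(D+1)$ and sum, using $\sum_u\mathrm{Tr}A_u\le D^j$. □

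*Proof of Theorem 1.2.* For $w\ge\beta_p$, apply Lemma 3.1 to a shortest balanced vector. For $\alpha_p\le w<\beta_p$, apply it to $(v',-v')$ with $v'$ a shortest isotropic vector, measuring the two halves separately. This attains every finite value in (5).

Conversely, take a sampler of cost $t$ and exponent $r$, and put $r_0=r(p,w)$. Run it on

$$\rho=\theta\psi+(1-\theta)I/D,$$

where $0<\theta<1$ and $\psi$ is a uniformly random stabilizer state. Then $\psi$ is optimal and $F\ge\theta$.

Expand $\rho^{\otimes t}$ according to the positions holding $\psi$. Terms with at least $r_0$ such positions have total weight at most $\binom t{r_0}\theta^{r_0}$, read as zero when $t<r_0$. In any other term, averaging out the maximally mixed positions leaves a $w$-separable POVM covered by Lemma 4.2. Taking $T=\{0\}$ in (2) gives

$$c\,\theta^r\le\binom t{r_0}\theta^{r_0}+\Gamma_tp^{t-n}.$$

Letting $n\to\infty$ forces $t\ge r_0$, so $r_0$ is finite. Letting $\theta\to0$ afterwards forces $r\ge r_0$. □

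**Remark 4.3.** The learner of [1] uses its sampler only through the copy count and the escape inequality. It therefore runs with $\beta_p\in\{3,4\}$ in place of its exponent $4$ or $6$.

## 5 Decoupling of a measured block

In this section $p$ is any prime. The block size is $k=1$, or $k=2$ with $p\equiv3\pmod4$. We show that the record of one such block is almost independent of the remaining copies, even if those are later measured collectively.

For $x\in\mathbb F_p^n$ write $\hat x=(1,x)$. Let $Q$ be a uniformly random $(n+1)\times(n+1)$ matrix over $\mathbb F_p$, and put

$$|\psi_Q\rangle=D^{-1/2}\sum_x\omega^{\hat x^{\mathsf T}Q\hat x}|x\rangle .$$

These are stabilizer states. For a tuple $X=(x_1,\dots,x_s)$ let $\mu(X)=\sum_i\hat x_i\hat x_i^{\mathsf T}$. The phase of $|X\rangle$ in $\psi_Q^{\otimes s}$ is $\omega^{\langle Q,\mu(X)\rangle}$, where the pairing is entrywise.

**Lemma 5.1 (Second moment of an outcome).** *For every $A\ge0$ on $k$ copies,*

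$$\mathbb E\big[\mathrm{Tr}(A\psi_Q^{\otimes k})^2\big]\le C_k(\mathrm{Tr}A/D^k)^2,\qquad C_1=4,\quad C_2=6p^3 .$$

*Proof.* For odd $p$, the state $\psi_Q$ is uniform on $p^{n(n+3)/2}$ states. They form a fraction $\prod_{i=1}^n(1+p^{-i})^{-1}>1/2$ of $\mathcal S_{p,n}$. Since $k<\alpha_p$, the partition into two blocks of size $k$ is deficient. Apply Lemma 4.1 to $A\otimes A$, and note that $2\Gamma_2=4$ and $2\Gamma_4=4(p+1)(p^2+1)\le6p^3$.

For $p=2$ and $k=1$, the signs in $\psi_Q$ are four-wise independent. Expanding the square gives the upper bound $D^{-2}[(\mathrm{Tr}A)^2+2\,\mathrm{Tr}A^2]\le3(\mathrm{Tr}A/D)^2$. □

Let $\sigma_k$ be the maximally mixed state on the symmetric subspace of $k$ copies. Put $\xi_t=\sqrt{Kp^{t+3-n}}$.

**Lemma 5.2 (One-block decoupling).** *Let $\Phi$ be a channel from $k$ copies to a classical register and a quantum register of dimension $K$. For $s\ge0$ and $t=k+s$,*

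$$\tfrac12\Big\|\mathbb E\big[\Phi(\psi_Q^{\otimes k})\otimes\psi_Q^{\otimes s}\big]-\Phi(\sigma_k)\otimes\mathbb E\,\psi_Q^{\otimes s}\Big\|_1\le2\xi_t. \tag{10}$$

*Proof.* We may assume $t<n$. We have $\mathbb E\psi_Q=\sigma_1$. For odd $p$, the matrix $\mu(x_1,x_2)$ determines $x_1+x_2$ and $\pm(x_1-x_2)$, hence the unordered pair. It follows that $\mathbb E\psi_Q^{\otimes2}\le(1+1/D)\sigma_2$, so these two states have trace distance at most $1/D$. This settles $s=0$.

Let $s\ge1$. A uniform $s$-tuple is affinely dependent with probability less than $p^{s-1-n}$. Project $\psi_Q^{\otimes s}$ onto the independent tuples and normalize. The resulting state $\phi_Q$ is within trace distance $p^{(s-1-n)/2}\le p^{-5/2}\xi_t$ of $\psi_Q^{\otimes s}$.

Let $\Omega$ be the set of matrices $\mu(X)$ of independent tuples. Each has rank $s$, with column space spanned by the $\hat x_i$. The affine group is transitive on independent tuples and acts on $\Omega$ by congruence. All fibres over $\Omega$ therefore have equal size. Writing $|\mu\rangle$ for the uniform superposition over a fibre, we obtain

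$$|\phi_Q\rangle=|\Omega|^{-1/2}\sum_{\mu\in\Omega}\omega^{\langle Q,\mu\rangle}|\mu\rangle .$$

Refine $\Phi$ so that each classical outcome $y$ has a single Kraus operator $J_y$. This cannot decrease the distance in (10). Set

$$g_y(Q)=J_y\psi_Q^{\otimes k}J_y^\dagger,\qquad \widehat g_y(\Delta)=\mathbb E\big[\omega^{\langle Q,\Delta\rangle}g_y(Q)\big],\qquad m_y=D^{-k}\,\mathrm{Tr}(J_y^\dagger J_y).$$

Then $\sum_ym_y=1$. Since $g_y(Q)$ is positive of rank at most one, Parseval's identity and Lemma 5.1 give

$$\sum_\Delta\|\widehat g_y(\Delta)\|_2^2=\mathbb E\big[(\mathrm{Tr}\,g_y(Q))^2\big]\le C_km_y^2. \tag{11}$$

Also, $\widehat g_y(\Delta)$ vanishes unless $\Delta=\mu(Y)-\mu(X)$ for two $k$-tuples. Such a $\Delta$ is symmetric and has rank at most $2k$.

The correlation attached to the outcome $y$ is

$$\Theta_y=\mathbb E[g_y\otimes\phi_Q]-\mathbb Eg_y\otimes\mathbb E\phi_Q=|\Omega|^{-1}\sum_{\mu\ne\mu'}\widehat g_y(\mu-\mu')\otimes|\mu\rangle\langle\mu'| .$$

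It acts on a space of dimension $K|\Omega|$, so

$$\|\Theta_y\|_1^2\le K|\Omega|\,\|\Theta_y\|_2^2=K\sum_{\Delta\ne0}\|\widehat g_y(\Delta)\|_2^2\Pr_{\mu\in\Omega}[\mu-\Delta\in\Omega]. \tag{12}$$

Fix a nonzero symmetric $\Delta$ of rank at most $2k$. Suppose that the column spaces of $\mu$ and $\Delta$ meet only in zero. Then $\ker(\mu-\Delta)=\ker\mu\cap\ker\Delta$, and symmetry gives $\mathrm{rank}(\mu-\Delta)=s+\mathrm{rank}\,\Delta>s$. Thus $\mu-\Delta\in\Omega$ requires the two column spaces to share a line.

The affine hull of the $x_i$ is a uniformly random $(s-1)$-flat. It contains a fixed point with probability $p^{s-1-n}$, and a fixed direction with probability $(p^{s-1}-1)/(p^n-1)\le p^{s-1-n}$. So any fixed line of $\mathbb F_p^{n+1}$ lies in the column space of $\mu$ with probability at most $p^{s-1-n}$. The column space of $\Delta$ has at most $(p^{2k}-1)/(p-1)$ lines. By (11) and (12),

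$$\frac12\sum_y\|\Theta_y\|_1\le\frac12\Big(KC_k\frac{p^{2k}-1}{p-1}\,p^{s-1-n}\Big)^{1/2}\le\frac32\xi_t .$$

Restoring $\psi_Q^{\otimes s}$ in both terms costs at most $2p^{-5/2}\xi_t$. When $k=2$, passing to $\sigma_2$ costs a further $1/D\le p^{-5/2}\xi_t$, and in that case $p\ge3$. The additional error is at most $\xi_t/2$ in either case. □

*Proof of Theorem 1.3.* Define an *ideal source* that answers each request for $k$ copies with a fresh $\sigma_k$. We claim that a protocol of cost at most $t$ distinguishes the ensemble $\psi_Q$ from this source with total variation at most $7\xi_t$. The initial memory may be in any state independent of $Q$.

Use induction on $t$. The claim is trivial if no copy is requested. Otherwise, absorb the initial memory into the first instrument and apply Lemma 5.2. At a cost of $2\xi_t$, the first block is replaced by $\sigma_k$. Its outcome and the resulting memory are then independent of $Q$, so the induction hypothesis applies to each continuation. The total error is at most

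$$2\xi_t+7\xi_{t-1}\le(2+7/\sqrt2)\,\xi_t<7\xi_t .$$

Applying a fixed unitary $U$ to every incoming copy gives another protocol of the same kind, and leaves the ideal source unchanged. The claim therefore holds for the ensemble $U|\psi_Q\rangle$. A uniformly random Clifford $U$ makes this a uniformly random stabilizer state. A Haar-random $U$ makes it a Haar-random state. The triangle inequality gives (3). □

**Remark 5.3.** The obstruction disappears at $K=D$. For an isotropic triple with no zero entry, $v_1^2+v_2^2\ne0$. The operators $W_{v_1u}\otimes W_{v_2u}$ then act on a single $D$-dimensional factor of a pair. Storing that factor until the next copy arrives implements the three-copy measurement of Section 3.

## 6 Testers with uniform resources

The first tester is the qubit test of [2], run with weighted measurements.

**Lemma 6.1 (Testing at width $\alpha_p$).** *There is a test of width $\alpha_p$ on $2\alpha_p+2$ copies that always accepts stabilizer states and rejects any $\rho$ with probability at least $(1-F)/15$.*

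*Proof.* Let $v'$ be a shortest isotropic vector, and let $B=B_\rho^{(v',-v')}$. Draw $x\sim B$, measure $W_x$ on two fresh copies, and accept if the outcomes agree. The Fourier transform of $B$ is $\prod_i|\chi(v_i'u)|^2$. For a stabilizer input, $B$ is therefore uniform on its Lagrangian, and the test accepts. For every input, $B(x)\le D^{-2}\sum_u|\chi(u)|^2\le1/D$.

Given $x$, the acceptance probability is $a(x)=p^{-1}\sum_{\lambda\in\mathbb F_p}|\chi(\lambda x)|^2\le M(x)$. Let $\eta$ be the overall rejection probability. The labels with $a(x)>9/10$ lie in one Lagrangian $L$, and the others have $B$-mass at most $10\eta$. Hence

$$1-\eta\le D^{-1}\sum_{x\in L}a(x)+9\eta=\frac1p+\frac{p-1}p\kappa(L)+9\eta .$$

Since $\kappa(L)\le F$, we obtain $10\eta\ge\frac23(1-F)$. □

The remaining testers use the basis update of Bittel et al. [7], which we express through Lagrangians. The symplectic form identifies $V/L$ with the dual of a Lagrangian $L$. The difference of two outcomes of measuring $L$ is thus a class $h\in V/L$.

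For $h\ne0$, let $H=\{x\in L:[x,h]=0\}$, so that $H^\perp=L+\langle h\rangle$. The Lagrangians containing $H$ correspond to the $p+1$ lines of the symplectic plane $H^\perp/H$. Call the $p$ of them other than $L$ the *$h$-neighbours* of $L$.

For a stabilizer input with Lagrangian $S$, the difference $h$ is uniform on $(S+L)/L$. Let $h$ be a nonzero class in this space, represented by $u\in S$. Then $S\cap L\subset H$, so moving to any $h$-neighbour does not decrease the intersection with $S$. The *correct* neighbour $H+\langle u\rangle$ increases its dimension by one. These statements also hold for $p=2$.

A random neighbour is correct with probability $1/p$. A pair measurement removes this dependence on $p$.

**Lemma 6.2 (Learning from pairs).** *For every odd $p$, a width-two protocol identifies a stabilizer state from $28n+1$ copies with probability at least $2/3$.*

*Proof.* Maintain a Lagrangian $L$, and use coordinates in which its eigenbasis is the computational basis. The input is proportional to $\sum_{x\in x_0+E}\omega^{q(x)}|x\rangle$, where $E\cong(S+L)/L$ and $q$ has degree at most two [13]. Write the quadratic part of $q$ as $x^{\mathsf T}Ax$, with $A$ symmetric. For $h\in E$, the label $(2Ah,h)$ belongs to $S$. The correct $h$-neighbour is therefore determined by the scalar $c=2h^{\mathsf T}Ah$.

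On two copies apply $|x,y\rangle\mapsto|(x+y)/2,(x-y)/2\rangle$ and measure the first register. The second register is then proportional to $\sum_{h\in E}\omega^{2h^{\mathsf T}Ah}|h\rangle$. Measure the partition of $\mathbb F_p^n$ into $\{0\}$ and the punctured lines through zero. On the outcome $\{0\}$, keep $L$.

If $L\ne S$, a line is obtained with probability at least $1-1/p$. For a chosen generator $h$ of that line, the remaining state is

$$(p-1)^{-1/2}\sum_{\lambda\ne0}\omega^{c\lambda^2}|\lambda h\rangle .$$

Map $(|\lambda h\rangle+|{-\lambda h}\rangle)/\sqrt2$ to $|\lambda^2\rangle\in\mathbb C^p$ and measure in the Fourier basis. The outcome is $c$ with probability $(p-1)/(2p)$. Move to the neighbour that it indicates.

The dimension of $L\cap S$ never decreases. While $L\ne S$, it increases with probability at least $(p-1)^2/(2p^2)\ge2/9$. The expected number of rounds to reach $S$ is at most $9n/2$. By Markov's inequality, $14n$ rounds suffice with probability at least $2/3$. Measuring $L$ on one more copy then identifies the state. □

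## 7 A single-copy tester with additive overhead

Here $p$ is any prime. A batch of slightly more than $n$ copies can reveal how many labels of the current basis have definite eigenvalues. We can afford only one such batch. We therefore make a bounded number of basis updates first, and use the batch to count how many of them succeeded.

**One run.** Put $m=\lceil6400p/\varepsilon^2\rceil$ and $s=n+10$.

1. Choose a uniformly random Lagrangian $L_0$.
2. For $j=0,\dots,m-1$, measure $L_j$ on two separate copies and take the difference $h$. If $h=0$, put $L_{j+1}=L_j$. Otherwise let $L_{j+1}$ be a uniformly random $h$-neighbour of $L_j$.
3. Measure $L_m$ on $s$ copies. Let $\widehat U\subset L_m$ be the subspace of labels whose eigenvalue is the same in all $s$ outcomes.
4. Accept exactly when $\dim\widehat U\ge(1-\varepsilon/2)m/p$.

**Lemma 7.1 (Correctness).** *For $n\ge n_0(p,\varepsilon)$, this procedure distinguishes $F=1$ from $F\le1-\varepsilon$ with error less than $1/10$. It uses $n+2m+10$ copies.*

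*Proof.* Throughout, $p$ and $\varepsilon$ are fixed, and $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $\rho$.

*Stabilizer inputs.* The dimension of $L_j\cap S$ never decreases. While it is below $m$, it increases with conditional probability at least $(1-p^{m-n})/p$, which exceeds $(1-\varepsilon/4)/p$ for large $n$. Its final value therefore stochastically dominates $\mathrm{Bin}(m,(1-\varepsilon/4)/p)$. Since $\widehat U\supset L_m\cap S$, Chebyshev's inequality bounds the rejection probability by $16p/(\varepsilon^2m)<1/100$.

Now suppose that $F\le1-\varepsilon$. Put

$$\gamma=n^{-1/2},\qquad G=\{x:M(x)\ge1-\gamma\},\qquad \Xi=200p^m,\qquad \zeta=\frac1{100(1+m\Xi)}.$$

The set $G$ is closed under scalar multiplication. For large $n$, its elements commute pairwise.

*Collision bound.* By (4), $\mathbb E[D\kappa(L_0)]\le2$. Thus $\kappa(L_0)\le200/D$ except with probability $1/100$. If $L'$ is a neighbour of $L$ with common hyperplane $H$, then $\kappa(L')\le\kappa(H)\le p\,\kappa(L)$. The first inequality is coarse-graining, and the second follows from (4). Outside the exceptional event,

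$$\kappa(L_j)\le\Xi/D\qquad(0\le j\le m). \tag{13}$$

*The batch finds only labels of $G$.* Condition on an $L_m$ satisfying (13). For $x\ne0$,

$$\sum_i\big(z_i(x)-1/p\big)^2=p^{-1}\sum_{\lambda\ne0}|\chi(\lambda x)|^2 .$$

Summing over the nonzero $x\in L_m$ gives at most $\Xi$. So at most $\Xi p^2s^2$ of these labels have $M(x)>(1+1/s)/p$. A label belongs to $\widehat U$ with probability $\sum_iz_i(x)^s\le M(x)^{s-1}$. A union bound gives

$$\Pr[\widehat U\not\subset G]\le eDp^{1-s}+\Xi p^2s^2(1-\gamma)^{s-1}\le\frac1{100}+o(1). \tag{14}$$

*Case 1: $|G|\le\zeta D$.* The initial Lagrangian contains a nonzero element of $G$ with probability at most $\zeta$. Such an element can first enter at a later step only if the sampled class $h$ is represented by an element of $G$. By Cauchy–Schwarz, any fixed class is sampled with probability at most $\kappa(L_j)$. Hence the probability that (13) holds and $L_m\cap G\ne\{0\}$ is at most $\zeta+m\zeta\Xi=1/100$. Together with (14), this shows that $\widehat U=\{0\}$ except with probability $3/100+o(1)$.

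*Case 2: $|G|>\zeta D$.* Let $U$ be the span of $G$. It is isotropic, so $|U|\le D$. Along a shortest path in the Cayley graph of $U$ with generating set $G$, the translates of $G$ at every third vertex are disjoint. Every element of $U$ is therefore a sum of at most $3/\zeta$ elements of $G$.

A union bound for these commuting observables gives $M(x)\ge1-3\gamma/\zeta$ on $U$, and so $|\chi(x)|\ge1-6\gamma/\zeta$. By (4), one outcome of measuring $U$ has probability $1-o(1)$.

For any Lagrangian $L$, the space $U+(L\cap U^\perp)$ is also Lagrangian. Each of its outcomes has probability at most $F$. Since the outcome on $U$ is almost certain, each outcome on $L\cap U^\perp$ has probability at most $F+o(1)$.

Now $(L\cap U^\perp)^\perp=L+U$. The sampled difference thus lies in $(L+U)/L$ exactly when the two outcomes agree on $L\cap U^\perp$. For large $n$ and every $L$,

$$\Pr\big[h\in(L+U)/L\big]\le F+o(1)\le1-3\varepsilon/4. \tag{15}$$

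An update increases $\dim(L\cap U)$ by at most one. An increase requires the new Lagrangian to contain an element of $U\setminus L$, and hence requires the event in (15). At most one $h$-neighbour contains such an element, because $U$ is isotropic and distinct lines of $H^\perp/H$ do not commute. The number of increases is therefore stochastically dominated by $\mathrm{Bin}(m,(1-3\varepsilon/4)/p)$.

Since $\mathbb E|L_0\cap U|\le2$, the initial dimension is below $8$ except with probability $1/100$. If this holds and $\widehat U\subset G$, acceptance requires the number of increases to exceed the binomial mean by at least

$$\frac{\varepsilon m}{4p}-8\ge\frac{\varepsilon m}{8p}.$$

By Chebyshev's inequality, this has probability at most $64p/(\varepsilon^2m)\le1/100$. The total acceptance probability is at most $4/100+o(1)$. □

*Proof of Theorem 1.1.* Repeating Lemma 6.1 $O(1/\varepsilon)$ times gives the upper bounds in (a).

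For (b), run the procedure of Lemma 6.2, with its measurements completed arbitrarily on other inputs. Measure the projector onto the resulting candidate on $\lceil2/\varepsilon\rceil$ fresh copies, and accept if all pass. A stabilizer input is accepted with probability at least $2/3$. If $F\le1-\varepsilon$, any candidate passes with probability at most $e^{-2}$. Lemma 7.1 gives the upper bound in (c).

For the lower bound $\Omega(1/\varepsilon)$, take

$$|\phi\rangle=\big(\sqrt{1-\varepsilon}\,|0\rangle+\sqrt\varepsilon\,|1\rangle\big)\otimes|0^{n-1}\rangle .$$

A stabilizer state other than $|0^n\rangle$ has squared overlap at most $1/p\le1/3$ with $|0^n\rangle$. Its inner product with $\phi$ has modulus at most $\sqrt{(1-\varepsilon)/3}+\sqrt\varepsilon\le\sqrt{1-\varepsilon}$. Thus $F_{\rm stab}(\phi)=1-\varepsilon$. The $t$-fold tensor powers of $\phi$ and $|0^n\rangle$ have trace distance at most $\sqrt{t\varepsilon}$, so every tester needs $t\ge1/(9\varepsilon)$.

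For the bound $n-14$, we may assume $n\ge15$. A Haar-random state has $F>9/10$ with probability at most $|\mathcal S_{p,n}|\,10^{1-D}<1/12$. A tester therefore separates the two ensembles of Theorem 1.3 by at least $1/4$. With $K=1$, this requires $p^{n-t-3}\le56^2<2^{12}$, so $t\ge n-14$. This proves the lower bounds in (c) and, with the preceding paragraph, completes (a) and (b). □

## 8 Scope, attribution and verification

The escape formulation, its constant $(p-1)/(4p)$ and the reduction to one qudit with mutually unbiased bases come from [1]. The weighted measurements are known [1, 4]. For $p=3$, the three-copy measurement is that of Hinsche, Eisert and Carrasco [14]. The dependence of third stabilizer moments on $p$ modulo $3$ is also known [2, 15, 16]. Formula (9) and the description of its terms as partial isometries between codes are due to [2].

The use of quadratic phase states and the removal of one measured block at a time follow [6]. Fibre states and Fourier readout of polynomial phases are familiar from hidden-polynomial algorithms [17]. Testing through the span of samples in a random stabilizer basis is from [5], and the single-copy update is from [7].

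The contributions here are the product-moment inequality and the resulting obstruction for pairs, the decoupling estimate valid up to $n-O(1)$ copies, the classification in Table 1, and the two testers behind parts (b) and (c) of Theorem 1.1. Part (a) is included mainly for comparison.

The results concern copies, and we make no claim about optimal gate counts. We have not optimized the escape constant, the additive terms in (1) or the threshold $n_0$, which is large in the proof above. For $K>1$, we do not claim that the threshold in (3) is sharp to an additive constant. All arguments are analytic, and none has been checked by computer.
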